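\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Agree}{\mathsf{Agree}}

\begin{document}

\title{Distributed learning with few bits for low VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits several parties must exchange in order to agree on a
hypothesis that fits all of their labeled examples.
Let $C$ be a concept class of VC-dimension $d$ over $n$ points, and assume that
some concept in $C$ fits the data.
For two parties and a general class, the best known upper bound was
$O(d\log^2 n)$, due to Balcan et al.\ and Daum\'e et al.\ (2012),
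whereas the best lower bound is $\Omega(d\log(n/d))$.
Braverman, Kol, Moran and Saxena removed the second logarithm for halfspaces,
by means of a lemma that is false for general VC classes.

We show that for every class, the second logarithm can be replaced by a power
of $\log\log n$.
We give a deterministic protocol that uses $O(d\log(2n/d)(\log\log n)^5)$ bits.
This matches the lower bound up to the $\log\log n$ factors, for all $d$ and $n$.
We also give a zero-error randomized protocol that uses
$O(d2^d\log n\log\log n)$ bits in expectation.
Both protocols extend to any number of parties.

The protocols grow out of the doubly logarithmic recursion that
Moran, Shpilka, Wigderson and Yehudayoff devised for teaching and for sample
compression.
\end{abstract}

\newpage

\section{Introduction}

When training data is kept at several sites, the cost of learning includes the
cost of communication. The theory of this cost was developed by
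Balcan, Blum, Fine and Mansour~\cite{BBFM},
by Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSV},
and by Kane, Livni, Moran and Yehudayoff~\cite{KLMY}.
One of its basic findings is that every class of low VC-dimension can be learned
with little communication.

How little has remained unclear.
A concept from a class of VC-dimension $d$ over $n$ points can be written down
with about $d\log n$ bits, but the known general protocols spend about
$d\log^2 n$ bits on finding a consistent hypothesis.
Is finding a hypothesis really a factor of $\log n$ more expensive than
announcing one? To our knowledge this was open even for constant $d$.

We answer in the negative: the overhead is at most polynomial in $\log\log n$.

Our starting point is an idea of Moran, Shpilka, Wigderson and
Yehudayoff~\cite{MSWY}. They use Haussler's packing lemma to round the points of
the domain to a much smaller set. If rounding preserves the labels, the problem
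moves to the small set. If it changes a label, the target concept is confined to a
polynomially small part of the class. Either way the logarithm of the size of the
problem drops by a constant factor, so the recursion has doubly logarithmic depth.
In~\cite{MSWY} a single party sees the whole sample and decides which case applies.
In distributed learning no party can decide this, and our two protocols are two
ways of coping with that difficulty.

\subsection{VC-dimension}

Throughout, $X$ is a set of size $n\geq 4$, and $C\subseteq\{0,1\}^X$ is a concept
class of VC-dimension $d\geq 1$. That is, $d$ is the largest size of a set
$Y\subseteq X$ with $C|_Y=\{0,1\}^Y$. We write $\log$ for the logarithm in base $2$.
The constants in $O(\cdot)$ are universal. We use three classical facts.

\paragraph{Size.}
The Sauer--Shelah--Perles lemma~\cite{Sauer} gives $\log|C|\leq d\log(en/d)$.

\paragraph{Approximating sets.}
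Let $\mu$ be a distribution on $X$. A set $A\subseteq C$ is
\emph{$\eps$-approximating} with respect to $\mu$ if for each $c\in C$ some
$a\in A$ satisfies $\mu(\{x: a(x)\neq c(x)\})\leq\eps$.

\begin{theorem}[Haussler~\cite{Haussler}]\label{thm:haussler}
For every $\mu$ and $\eps\in(0,1]$, a class of VC-dimension at most $d$ has an
$\eps$-approximating set of size at most
$e(d+1)(2e/\eps)^d\leq(32/\eps)^d$.
\end{theorem}

\paragraph{Correlation with random signs.}
Haussler's bound and Dudley's chaining imply the following estimate;
see~\cite[Section 8.3]{Vershynin}.

\begin{theorem}\label{thm:rad}
There is a universal constant $\alpha\geq1$ such that for all
$x_1,\ldots,x_N\in X$,
$$\Ex\max_{c\in C}\sum_{i=1}^N\xi_i c(x_i)\leq\alpha\sqrt{dN},$$
where $\xi_1,\ldots,\xi_N$ are independent uniform signs.
\end{theorem}

\subsection{Distributed learning}

Suppose that two parties hold points on a line, labeled by an unknown threshold.
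Each of them can announce its rightmost negative point and its leftmost positive
point, and these four points determine a threshold that fits all the data.
In the plane matters are different. For halfplanes, no bounded number of examples
suffices, and the parties need a long conversation~\cite{KLMY}.
An efficient protocol must therefore make most of its messages much shorter than
a single example.

\paragraph{The formal definition.}
There are $k\geq2$ parties, numbered $0,\ldots,k-1$, who all know $C$.
Party $j$ receives a sample $S_j\subseteq X\times\{0,1\}$.
It is promised that some $c^*\in C$ is \emph{consistent} with all the samples,
meaning that $c^*(x)=y$ for all $(x,y)\in\bigcup_j S_j$.
The parties must agree on a function $h:X\to\{0,1\}$ that is consistent with all
the samples. As usual, $h$ need not belong to $C$. Insisting on $h\in C$ can make
the problem exponentially harder, even for $d=1$~\cite{KLMY}.

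We consider the two standard ways to communicate.
\begin{description}
\item[Blackboard.] Every message is seen by everyone, and $h$ is determined by the
messages. The cost is the total number of bits written.
\item[Coordinator.] Party $0$ shares a private link with each of the others,
and $h$ is determined by the messages on any one link. We count the bits per link.
\end{description}
For $k=2$ both are Yao's usual model.
A randomized protocol has \emph{zero error} if it halts with probability one and
its output is always consistent. Its cost is the expected number of bits on the
worst input.

\paragraph{Lower bounds.}
If a protocol has cost $b$, then every input has a transcript of length at most $b$.
Hence
\begin{equation}\label{eq:count}
\begin{array}{c}
\text{some set of fewer than $2^{b+1}$ functions contains}\\
\text{a consistent hypothesis for every legal input.}
\end{array}
\end{equation}
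Taking samples that label all of $X$ gives $b>\log|C|-1$.
For the class of all sets of size at most $d$, this is $\Omega(d\log(2n/d))$.
A lower bound of $\Omega(d\log(n/d))$ holds also for halfspaces, and for
protocols that may err~\cite[Theorem 2.2]{BKMS}.

\paragraph{Previous results.}
The parties can run the halving algorithm and take turns providing counterexamples.
This takes $O(\log|C|)$ rounds, with one example per round.
They can also run boosting, which takes $O(\log n)$ rounds with $O(d)$ examples per
round~\cite{BBFM,DPSV}. An example costs $\log n$ bits, so for two parties both
methods give $O(d\log^2n)$. The same product of logarithms appears in the
noise-resilient protocol of Filmus, Mehalel and Moran~\cite{FMM}.

For two parties and halfspaces in $\R^d$, Braverman, Kol, Moran and
Saxena~\cite{BKMS} obtained the bound $O(d\log d\log n)$.
Their tool is a small family of \emph{containers}, which are approximations that
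err on one side only. Dutta, Ghosh and Moran~\cite{DGM} improved the container
bounds for geometric classes, and with them the protocol for halfspaces.
This route is closed for general classes. As noted in~\cite{BKMS}, the container
lemma fails for lines in a projective plane, a class of VC-dimension~$2$.

There is also a reason to suspect that $\log^2n$ is the right answer.
Boosting needs only a weak learner that uses $O(d)$ random examples.
It therefore works for \emph{partial} concept classes too, in which concepts may be
undefined at some points. Alon, Hanneke, Holzman and Moran~\cite{AHHM} constructed
partial classes of VC-dimension $1$ for which any set of functions as
in~\eqref{eq:count} has size at least $n^{(\log n)^{1-o(1)}}$.
For these classes $(\log n)^{2-o(1)}$ bits are necessary.

\paragraph{Our contribution.}
We show that this obstruction does not arise for ordinary concept classes.
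Let $d^*<2^{d+1}$ be the dual VC-dimension of $C$ (see Section~\ref{sec:dual}).
Our first protocol has as many rounds as the halving algorithm, up to a constant,
but it spends only $O(d^*\log\log n)$ bits on an average counterexample.

\begin{theorem}[Randomized protocol]\label{thm:rand}
Every class $C$ has a zero-error blackboard protocol with private coins whose cost is
$$O\big((k+d^*\log\log n)\log|C|\big).$$
For two parties the cost is thus $O(d2^d\log n\log\log n)$.
\end{theorem}

The proof is in Section~\ref{sec:rand}.
Our second and main result removes both the randomness and the exponential
dependence on $d$. Its proof is in Section~\ref{sec:det}.

\begin{theorem}[Deterministic protocol]\label{thm:det}
Every class $C$ has a deterministic coordinator protocol in which each link carries
$$O\big(d\log(kn/d)\,(\log\log(kn))^5\big)$$
bits.
\end{theorem}

Consequently, for all $1\leq d\leq n$, the two-party cost of the hardest class of
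VC-dimension $d$ is $d\log(2n/d)$, up to a factor of $O((\log\log n)^5)$.
The same holds per link whenever $k$ is polynomial in $2n/d$.

\paragraph{Connections to PAC learning.}
Suppose that each party has its own distribution on $X$, labeled by $c^*$.
Let $b$ be the bound of Theorem~\ref{thm:det}. The output of the protocol comes from
a fixed set of fewer than $2^{b+1}$ functions. Let each party privately draw
$O((b+\log(k/\delta))/\eps)$ examples and run the protocol.
By the union bound, with probability $1-\delta$ the output has error at most $\eps$
on each of the $k$ distributions.
The communication depends on neither $\eps$ nor $\delta$.
In comparison, the boosting protocol of~\cite{BBFM} broadcasts $O(d\log(1/\eps))$
examples of $\log n$ bits each.

\paragraph{Related techniques.}
Besides~\cite{MSWY}, we draw on several known ideas.
Both protocols use multiplicative weights~\cite{LW,FS}.
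The connection between VC-dimension and short approximate descriptions is familiar
from one-way communication~\cite{KNR}; see also Hu et al.~\cite{HJLOS}.
The random truncation in Section~\ref{sec:rand} is the device behind the unbiased
multilevel estimators of Rhee and Glynn~\cite{RG}.
The recursion in Section~\ref{sec:det} has the shape of
merge-and-reduce~\cite{BS}, and running many rounds of boosting from one subsample
appears in work on parallel boosting~\cite{LWY}.
Lemma~\ref{lem:cover} is a case of a theorem of Rudelson and Vershynin~\cite{RV}.

\subsection{Discussion and open problems}

Our bounds are not tight to within a constant.
Can every class be learned by two parties with $O(d\log n)$ bits?
We do not know this even for constant $d$, where Theorem~\ref{thm:rand} leaves a gap
of one $\log\log n$ factor. Of the five such factors in Theorem~\ref{thm:det},
three come from the recursion and two from Lemma~\ref{lem:cover}.

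On a blackboard, the main term in Theorem~\ref{thm:rand} does not grow with the
number of parties, but it may be exponential in $d$.
It would be interesting to make this term linear in $d$ without multiplying it by $k$.

Finally, we count only communication. The parties in our protocols construct
approximating sets and covers, and we make no claim about their running time.

\section{The dual class and the convex hull}\label{sec:dual}

\paragraph{The dual class.}
Each point $x\in X$ defines a function $c\mapsto c(x)$ on $C$.
These functions form the dual class $C^*$. Let $d^*$ be the larger of $1$ and the
VC-dimension of $C^*$. Assouad~\cite{Assouad} showed that $d^*<2^{d+1}$.

Following~\cite{MSWY}, we apply Theorem~\ref{thm:haussler} to $C^*$.
For every distribution $\pi$ on $C$ and every $\eps\in(0,1]$, we obtain a
\emph{rounding map} $r:X\to X$ that takes at most $(32/\eps)^{d^*}$ values and
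satisfies
\begin{equation}\label{eq:round}
\pi(\{c: c(r(x))\neq c(x)\})\leq\eps\qquad\text{for all }x\in X.
\end{equation}
The parties fix such a map in advance for each $\pi$ and $\eps$.
The same convention applies to the objects provided by the next two lemmas.

\paragraph{The convex hull.}
Let $K\subseteq[0,1]^X$ be the convex hull of $C$.
By linearity, Theorem~\ref{thm:rad} holds with $K$ in place of $C$.

A \emph{weight} is a function $\mu:X\times\{\pm1\}\to[0,\infty)$ that is not
identically zero. For $g:X\to\R$ put
$$\mu[g]=\sum_{x,\sigma}\mu(x,\sigma)\,e^{\sigma g(x)},
\qquad |\mu|=\sum_{x,\sigma}\mu(x,\sigma).$$
The first lemma replaces a weight by one of small support.

\begin{lemma}\label{lem:support}
Let $T,\eta>0$. For every weight $\mu$ there is a weight $\nu$ with $|\nu|=|\mu|$,
supported on at most $N=\lceil16\alpha^2de^{4T}/\eta^2\rceil$ pairs, such that
$$\mu[T(f-f')]\leq e^{\eta T}\,\nu[T(f-f')]\qquad\text{for all }f,f'\in K.$$
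\end{lemma}

\begin{proof}
We may assume $|\mu|=1$. Draw $N$ independent pairs $(x_i,\sigma_i)$ from $\mu$,
and let $\nu$ be their empirical distribution.
Let $g$ range over the differences $f-f'$, which take values in $[-1,1]$.
On this interval the maps $z\mapsto e^{T\sigma_iz}$ are $Te^T$-Lipschitz.
Symmetrization and the contraction lemma~\cite[Lemmas 26.2 and 26.9]{SSBD},
followed by Theorem~\ref{thm:rad}, give
\begin{align*}
\Ex\sup_g\big(\mu[Tg]-\nu[Tg]\big)
&\leq\frac2N\Ex\sup_g\sum_i\xi_ie^{T\sigma_ig(x_i)}
\leq\frac{2Te^T}{N}\Ex\sup_g\sum_i\xi_ig(x_i)\\
&\leq4\alpha Te^T\sqrt{d/N}\leq\eta Te^{-T}.
\end{align*}
Fix an outcome $\nu$ for which the supremum is at most $\eta Te^{-T}$.
Since $\nu[Tg]\geq e^{-T}$, we get
$\mu[Tg]\leq(1+\eta T)\nu[Tg]\leq e^{\eta T}\nu[Tg]$ for all $g$.
\end{proof}

The second lemma says that on a small set, members of $K$ have short descriptions.
We include a proof in Appendix~\ref{sec:covers}.

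\begin{lemma}[Rudelson--Vershynin]\label{lem:cover}
Let $\emptyset\neq Y\subseteq X$, let $\eta\in(0,1/2]$, and let
$q\geq\log\log(8n)$ be an integer.
There is a set $F(Y,\eta)\subseteq K$ such that each $f\in K$ has some
$a\in F(Y,\eta)$ with $\max_{x\in Y}|f(x)-a(x)|\leq\eta$, and
$$\log|F(Y,\eta)|=O\left(\frac{dq^2}{\eta^2}\,
\log\Big(2+\frac{q|Y|}{\eta d}\Big)\right).$$
\end{lemma}

\section{A randomized protocol}\label{sec:rand}

This section proves Theorem~\ref{thm:rand}. Here is the idea.
The parties run a weighted majority algorithm, and send rounded counterexamples.
Rounding to precision $2^{-t}$ costs $O(d^*t)$ bits.
If it gives the target $c^*$ the wrong label, then $c^*$ lies in a set of weight
$2^{-t}$. A finer rounding that corrects the label is then worth about $t$ ordinary
rounds, since the weight of so small a set can be multiplied by $2^{t/4}$ at almost
no cost.

The sender does not know $c^*$, and so cannot tell which precision is needed.
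It therefore sends precision $2^{-t}$ with probability about $1/t$, for
$t=8,16,32,\ldots$. Each scale costs $O(d^*)$ bits in expectation, and one of the
scales yields constant expected progress.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $J=\lceil\log\log n\rceil$ and $\eps_\ell=2^{-2^{\ell+3}}$.
The parties maintain a distribution $\pi$ on $C$, which is initially uniform.
For $0\leq\ell<J$, let $r_\ell$ be the rounding map for the current $\pi$ and for
$\eps_\ell$. Let $r_J$ be the identity map. A round has three steps.

\begin{enumerate}
\item Let $h(x)=1$ if $\pi(\{c:c(x)=1\})\geq1/2$, and $h(x)=0$ otherwise.
Each party writes one bit, saying whether $h$ is consistent with its sample.
If all say yes, the output is $h$.

\item Otherwise, the first party that objects picks $(x,y)$ in its sample with
$h(x)\neq y$. Using fresh coins, it draws $H\in\{0,\ldots,J\}$ with
$\Pr(H\geq\ell)=2^{-\ell}$ for $0\leq\ell\leq J$.
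It writes $y$, then $H$ in unary, and then $r_0(x),\ldots,r_H(x)$.

\item Let $D_\ell=\{c\in C:c(r_\ell(x))=y\}$. Let $E_0=D_0$, and let
$E_\ell=D_\ell\setminus D_{\ell-1}$ for $\ell\geq1$.
Everyone now knows $E_0,\ldots,E_H$. They replace $\pi(c)$ by $\pi(c)2^{u(c)}/Z$,
where
$$u(c)=\sum_{\ell\leq H:\ c\in E_\ell}2^\ell,
\qquad Z=\sum_{c\in C}\pi(c)2^{u(c)}.$$
\end{enumerate}

The output is always consistent, so it remains to bound the cost.

We first show that $Z\leq7/4$ for every value of $H$.
Since $h(x)\neq y$, we have $\pi(D_J)\leq1/2$.
By~\eqref{eq:round}, the sets $D_\ell$ and $D_J$ differ on weight at most
$\eps_\ell$. Hence $\pi(E_0)\leq1/2+2^{-8}$, and for $\ell\geq1$,
$$\pi(E_\ell)\leq\eps_{\ell-1}+\eps_\ell\leq2^{1-2^{\ell+2}}.$$
If $\ell\leq H$ is the largest index with $c\in E_\ell$, then
$u(c)\leq2^{\ell+1}-1$. If there is no such index, then $u(c)=0$. Therefore
$$Z\leq1+\pi(E_0)+\sum_{\ell=1}^J2^{2^{\ell+1}-1}\pi(E_\ell)
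\leq\frac32+\frac1{256}+\sum_{\ell\geq1}2^{-2^{\ell+1}}\leq\frac74.$$

Next, fix a concept $c^*$ consistent with all the samples.
It lies in $D_J$, and so it lies in some $E_\ell$, where $\ell$ does not depend on
$H$. Conditioned on everything that precedes the choice of $H$,
$$\Ex u(c^*)\geq2^\ell\Pr(H\geq\ell)=1.$$
Each update thus raises $\log\pi(c^*)$ by at least $1-\log(7/4)>1/6$ in conditional
expectation. This quantity starts at $-\log|C|$ and is never positive.
If $R$ is the number of updates, then summing over the first $m$ rounds gives
$\Ex\min(R,m)\leq6\log|C|$. Letting $m\to\infty$, we obtain
$$\Ex R\leq6\log|C|.$$

For $\ell<J$, the index of $r_\ell(x)$ in the range of $r_\ell$ takes at most
$d^*(2^{\ell+3}+5)\leq13d^*2^\ell$ bits. The point $r_J(x)$ takes
$\lceil\log n\rceil\leq2^J$ bits. So the conditional expected length of the message
in the second step is at most
$$3+\sum_{\ell=0}^J2^{-\ell}\cdot13d^*2^\ell=3+13d^*(J+1).$$
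The first step is performed $R+1$ times, and costs $k$ bits each time.
The expected total is $O((k+d^*\log\log n)\log|C|)$.
\end{proof}

\section{A deterministic protocol}\label{sec:det}

This section proves Theorem~\ref{thm:det}.
To avoid the dual dimension, the parties now describe averages of concepts instead
of points. Let $K_j\subseteq K$ be the convex hull of the concepts that are
consistent with $S_j$. These sets have the common point $c^*$, and
\begin{equation}\label{eq:Kj}
f(x)=y\qquad\text{for all }f\in K_j\text{ and }(x,y)\in S_j.
\end{equation}
The parties look for functions $f_j\in K_j$ that are close to $f_0$ at nearly every
point. The function $f_j$ is known only to party $j$.

The plan is roughly as follows. Suppose we want the functions to be close on all but
an $e^{-T}$ fraction of the domain. For this purpose the domain may be replaced by
$de^{O(T)}$ points, on which a function in $K$ has a description of about $dT$ bits.
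We first solve the problem for $T/2$, which involves a much smaller set of points.
That solution fails only on a polynomially small part of the current domain.
One exchange of descriptions locates this part, and we solve the problem for $T/2$
again, with the weight shifted onto it.

These two recursive calls play the roles of the two cases in~\cite{MSWY}.
We have to make both calls, but each has half the logarithmic size.
So each of the roughly $\log\log n$ levels of the recursion costs about the same.

The recursion is defined in Section~\ref{sec:agree} and the output in
Section~\ref{sec:output}. Section~\ref{sec:correct} proves correctness, and
Section~\ref{sec:cost} counts the bits.

\subsection{The recursion: defining $\Agree$}\label{sec:agree}

Let $T_\ell=2^\ell/16$. Let $L$ be the least integer with $T_L\geq8\ln(2kn/d)$,
and set
$$\eta=\frac1{48L},\qquad q=\lceil\log\log(4kn)\rceil.$$
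Since $2kn/d\geq4$, we have $L\geq1$. Minimality of $L$ gives
\begin{equation}\label{eq:L}
2^L\leq256\ln(2kn/d),\qquad L\leq q+8.
\end{equation}

The input of the procedure $\Agree_\ell$ is a tuple of weights
$\mu=(\mu_1,\ldots,\mu_{k-1})$, where $\mu_j$ is known to party $j$ and to the
coordinator. When it ends, each party $j\geq0$ holds a function $f_j\in K_j$.
We measure the disagreement within $f=(f_0,\ldots,f_{k-1})$ by
$$\Phi(\mu,T,f)=\sum_{j=1}^{k-1}\mu_j[T(f_j-f_0)],$$
and we write $|\mu|=\sum_j|\mu_j|$.

\paragraph{Induction base.}
The procedure $\Agree_0(\mu)$ uses no communication.
Let $w_j(x)=\mu_j(x,1)-\mu_j(x,-1)$.
Party $j\geq1$ picks $f_j\in K_j$ that minimizes the inner product
$\langle w_j,f_j\rangle$.
The coordinator picks $f_0\in K_0$ that maximizes
$\langle\sum_{j\geq1}w_j,f_0\rangle$.

\paragraph{Induction step.}
Let $\ell\geq1$, and write $T=T_\ell$ and $t=T/2=T_{\ell-1}$.
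The procedure $\Agree_\ell(\mu)$ has five steps.

\begin{enumerate}
\item\label{st:shrink}
For each $j\geq1$, both ends of link $j$ apply Lemma~\ref{lem:support} to $\mu_j$
with parameters $T$ and $\eta$. Let $\nu_j$ be the resulting weight, and let
$Y_j\subseteq X$ be the set of points that occur in its support.

\item The parties run $\Agree_{\ell-1}(\nu)$ and obtain
$f'=(f'_0,\ldots,f'_{k-1})$.

\item\label{st:send}
Party $j\geq1$ sends the index of some $a_j\in F(Y_j,\eta)$ that is within $\eta$ of
$f'_j$ on $Y_j$. The coordinator replies with the index of some
$b_j\in F(Y_j,\eta)$ that is within $\eta$ of $f'_0$ on $Y_j$.

\item Both ends of link $j$ compute
$$\nu'_j(x,\sigma)=\nu_j(x,\sigma)\,e^{t\sigma(a_j(x)-b_j(x))}.$$
The parties run $\Agree_{\ell-1}(\nu')$ and obtain
$f''=(f''_0,\ldots,f''_{k-1})$.

\item Each party $j\geq0$ sets $f_j=(f'_j+f''_j)/2$, which lies in $K_j$ by convexity.
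\end{enumerate}

The weights $\nu_j$ and $\nu'_j$ are determined by $\mu_j$ and by the messages on
link $j$. Both recursive calls therefore receive legal inputs.

\subsection{The output: defining $h$}\label{sec:output}

The parties run $\Agree_L$ with every $\mu_j$ identically $1$, and obtain
$f_0,\ldots,f_{k-1}$.
The coordinator sends everyone the index of one function $g\in F(X,1/8)$ that is
within $1/8$ of $f_0$ on $X$.
Let $h_0(x)=1$ if $g(x)\geq1/2$, and $h_0(x)=0$ otherwise.

Each party $j\geq1$ then sends the set
$$W_j=\{x:(x,1-h_0(x))\in S_j\}$$
of its points that $h_0$ labels wrongly.
The coordinator sends everyone the set $W=\bigcup_{j\geq1}W_j$.
The output $h$ is obtained from $h_0$ by flipping the labels on $W$.

\subsection{Correctness}\label{sec:correct}

The next lemma shows that each level of the recursion doubles $T$ and loses only
$3\eta$ in accuracy.

\begin{lemma}\label{lem:agree}
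Let $\theta_\ell=1/16+3\eta\ell$. For every $\mu$, the result $f$ of
$\Agree_\ell(\mu)$ satisfies
$$\Phi(\mu,T_\ell,f)\leq e^{\theta_\ell T_\ell}|\mu|.$$
\end{lemma}

\begin{proof}
We use induction on $\ell$. Let $\ell=0$. Since $c^*$ belongs to every $K_j$,
$$\sum_{j\geq1}\langle w_j,f_j-f_0\rangle
\leq\sum_{j\geq1}\langle w_j,c^*\rangle
-\Big\langle\sum_{j\geq1}w_j,c^*\Big\rangle=0.$$
The inequality $e^z\leq1+z+z^2$, valid for $|z|\leq1$, now gives
$$\Phi(\mu,T_0,f)\leq(1+T_0^2)|\mu|
+T_0\sum_{j\geq1}\langle w_j,f_j-f_0\rangle\leq e^{T_0^2}|\mu|.$$
This is the claim, as $\theta_0=T_0$.

Let $\ell\geq1$, and write $\theta=\theta_{\ell-1}$.
By Step~\ref{st:send}, for every $(x,\sigma)$,
\begin{equation}\label{eq:close}
e^{-\eta T}\nu'_j(x,\sigma)
\leq\nu_j(x,\sigma)\,e^{t\sigma(f'_j(x)-f'_0(x))}
\leq e^{\eta T}\nu'_j(x,\sigma).
\end{equation}
Indeed, on $Y_j$ the functions $t(f'_j-f'_0)$ and $t(a_j-b_j)$ differ by at most
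$2\eta t=\eta T$, and outside $Y_j$ all three terms vanish.
Moreover,
$$T(f_j-f_0)=t(f'_j-f'_0)+t(f''_j-f''_0).$$
It follows that
\begin{align*}
\Phi(\mu,T,f)
&\leq e^{\eta T}\,\Phi(\nu,T,f)\tag{Lemma~\ref{lem:support}}\\
&\leq e^{2\eta T}\,\Phi(\nu',t,f'')\tag{right side of \eqref{eq:close}}\\
&\leq e^{2\eta T+\theta t}\,|\nu'|\tag{induction, second call}\\
&\leq e^{3\eta T+\theta t}\,\Phi(\nu,t,f')\tag{left side of \eqref{eq:close}}\\
&\leq e^{3\eta T+2\theta t}\,|\nu|.\tag{induction, first call}
\end{align*}
Since $2t=T$ and $|\nu|=|\mu|$, the last expression equals
$e^{\theta_\ell T}|\mu|$.
\end{proof}

\begin{lemma}\label{lem:output}
The output $h$ is consistent with all the samples, and $|W|\leq d$.
\end{lemma}

\begin{proof}
Call a pair $(j,x)$ \emph{bad} if $|f_j(x)-f_0(x)|\geq1/4$. This forces $j\geq1$.
In the top-level call, each bad pair contributes at least $e^{T_L/4}$ to
$\Phi(\mu,T_L,f)$. There $|\mu|\leq2kn$ and $\theta_L=1/8$.
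By Lemma~\ref{lem:agree} and the choice of $L$, the number of bad pairs is at most
$$2kn\,e^{T_L/8-T_L/4}=2kn\,e^{-T_L/8}\leq d.$$

Let $(x,y)\in S_j$, and suppose that $(j,x)$ is not bad.
By~\eqref{eq:Kj} we have $f_j(x)=y$. Hence $|g(x)-y|<1/4+1/8<1/2$, and so $h_0(x)=y$.
This shows that $h_0$ is consistent with $S_0$, and that each point of $W_j$ forms a
bad pair with $j$. In particular $|W|\leq d$.

All the samples are labeled by $c^*$. So $W$ is exactly the set of sample points on
which $h_0$ and $c^*$ differ, and $h$ agrees with $c^*$ on every sample point.
\end{proof}

\subsection{The communication cost}\label{sec:cost}

Fix a link $j$. By~\eqref{eq:L}, we have $1/\eta=O(q)$.
Apart from its recursive calls, an execution of $\Agree_\ell$ communicates only in
Step~\ref{st:send}. By Step~\ref{st:shrink},
$|Y_j|=O(de^{4T_\ell}/\eta^2)$, and so
$$\log\Big(2+\frac{q|Y_j|}{\eta d}\Big)=O(2^\ell+\log q).$$
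By Lemma~\ref{lem:cover}, the two indices take $O(dq^4(2^\ell+\log q))$ bits.
The procedure $\Agree_\ell$ is executed $2^{L-\ell}$ times.
Using~\eqref{eq:L} again, the cost of the whole recursion is
$$O\Big(dq^4\sum_{\ell=1}^L2^{L-\ell}(2^\ell+\log q)\Big)
=O\big(dq^4\,2^L(L+\log q)\big)=O\big(dq^5\log(kn/d)\big).$$

The index of $g$ takes $O(dq^2\log(2+8qn/d))$ bits.
By Lemma~\ref{lem:output}, the sets $W_j$ and $W$ have size at most $d$, so each
takes at most $\lceil d\log(en/d)\rceil$ bits.
These terms are also $O(dq^5\log(kn/d))$.
Since $q=O(\log\log(kn))$, Theorem~\ref{thm:det} follows.

\begin{remark}
For very low VC-dimension the exponent $5$ can be reduced.
By the $\eps$-approximation theorem for $C^*$, every $f\in K$ is within $\eta$, on all
of $X$, of an average of $O(d^*/\eta^2)$ concepts. The restriction of a concept to $Y$
takes $O(d\log(2+|Y|/d))$ bits. So Lemma~\ref{lem:cover} also holds with $d^*$ in
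place of $q^2$, and with these covers the protocol uses
$O(dd^*\log(kn/d)(\log\log(kn))^3)$ bits per link.
\end{remark}

\appendix

\section{Uniform covers}\label{sec:covers}

We prove Lemma~\ref{lem:cover} by the splitting argument of Rudelson and
Vershynin~\cite{RV}, specialized to our parameters.
Let $F=F(Y,\eta)$ be a maximal subset of $K$ in which every two members differ by more
than $\eta$ at some point of $Y$. It is finite by compactness, and it has the covering
property by maximality. We need to bound its size. Put
$$s=\frac{\eta}{2(q+1)}.$$

\begin{claim}\label{clm:split}
For every $G\subseteq F$ with $|G|\geq2$, there are $x\in Y$ and
$z\in s\mathbb Z\cap[0,1]$ such that the sets
$$G_-=\{f\in G:f(x)\leq z\},\qquad G_+=\{f\in G:f(x)\geq z+s\}$$
are nonempty and satisfy $\sqrt{|G_-|}+\sqrt{|G_+|}\geq\sqrt{|G|}$.
\end{claim}

\begin{proof}
For $x\in Y$, let $m(x)$ be a median of the values $f(x)$ over $f\in G$.
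At most one member of $G$ is within $\eta/2$ of $m$ on all of $Y$.
So at least half of the members deviate from $m$ by more than $\eta/2$, at some point
and in some direction. One point $x$ and one direction account for at least a
$1/(4n)$ fraction of $G$. We assume that the direction is upwards; for the other
direction, apply the same argument to the functions $-f$.

Let $z_0$ be the least multiple of $s$ with $z_0\geq m(x)$, and let $z_i=z_0+is$.
Let $p_i$ be the fraction of $f\in G$ with $f(x)>z_i$.
Then $p_0\leq1/2$. Since $z_q<m(x)+\eta/2$, we also have
$$p_q\geq\frac1{4n}>2^{-2^q}.$$
Hence $p_{i+1}\geq p_i^2$ for some $i<q$. Take $z=z_i$.
The set $G_-$ is a $1-p_i\geq1/2$ fraction of $G$, and $G_+$ is at least a
$p_{i+1}>0$ fraction. Both are nonempty, which forces $z\in[0,1]$. Finally,
$\sqrt{1-p_i}+\sqrt{p_{i+1}}\geq(1-p_i)+p_i=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
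Consider pairs $(U,u)$ with $U\subseteq Y$ and $u:U\to s\mathbb Z\cap[0,1]$.
Say that $G\subseteq F$ \emph{shatters} $(U,u)$ if for every $U'\subseteq U$, some
$f\in G$ satisfies $f\geq u+s$ on $U'$ and $f\leq u$ on $U\setminus U'$.
Let $P(G)$ be the number of pairs that $G$ shatters.

We show by induction that $P(G)\geq\sqrt{|G|}$ for every nonempty $G\subseteq F$.
A singleton shatters the empty pair.
For larger $G$, take $x,z,G_-,G_+$ from Claim~\ref{clm:split}.
Any pair shattered by $G_-$ or by $G_+$ is shattered by $G$.
Suppose that $(U,u)$ is shattered by both. Then $x\notin U$, since otherwise $G_-$
would force $u(x)<z$ and $G_+$ would force $u(x)>z$.
Adding $x$ to $U$ with the value $z$ gives a pair that is shattered by $G$, but by
neither $G_-$ nor $G_+$. Different pairs give different new pairs. Therefore
$$P(G)\geq P(G_-)+P(G_+)\geq\sqrt{|G_-|}+\sqrt{|G_+|}\geq\sqrt{|G|}.$$

On the other hand, if $F$ shatters $(U,u)$, then Theorem~\ref{thm:rad} gives
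$$\frac{s|U|}2\leq\Ex\max_{f\in F}\sum_{x\in U}\xi_x\Big(f(x)-u(x)-\frac s2\Big)
=\Ex\max_{f\in F}\sum_{x\in U}\xi_xf(x)\leq\alpha\sqrt{d|U|}.$$
So $|U|\leq v$, where $v=\lceil4\alpha^2d/s^2\rceil\geq d$.
A pair is determined by the graph of $u$. This is a subset of size at most $v$ of
$Y\times(s\mathbb Z\cap[0,1])$, a set of size $M\leq2|Y|/s$. Thus
$$\sqrt{|F|}\leq P(F)\leq\Big(\frac{e(M+v)}v\Big)^v
\leq\Big(e+\frac{2e|Y|}{sd}\Big)^v.$$
Taking logarithms and substituting the values of $s$ and $v$ proves the lemma.
\end{proof}

\end{document}
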